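# Optimality of constant thresholds for $l_1$ reconstruction in the sparse limit of Gaussian 1-bit compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Kabashima found by the replica method that a tuned constant threshold outperforms tuned Gaussian thresholds in 1-bit compressed sensing. We ask whether any other distribution of thresholds can beat the constant. We consider noiseless Gaussian measurements and $l_1$-norm minimization, with $K\to\infty$ nonzero entries, $K/N\to0$, and $M\sim2\alpha K\ln(N/K)$ bits. In this limit the answer is no, for every $\alpha>0$ and every amplitude distribution of finite variance. Any nonzero limiting reconstruction obtained with thresholds of non-constant magnitude is reproduced by a constant threshold from strictly fewer measurements. Adaptive rules that see only past measurement values cannot beat the best constant either. At fixed density $K/N$, we prove that a constant beats all independent thresholds of non-constant magnitude to leading order as $M/N\to\infty$.

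## 1. Introduction

In 1-bit compressed sensing (CS), a sparse vector $\boldsymbol x^0\in\mathbb R^N$ is recovered from the signs of $M$ linear measurements [1]. Its norm becomes identifiable when known thresholds are added before quantization [2]:
$$\boldsymbol y=\operatorname{sign}(\boldsymbol\Phi\boldsymbol x^0+\boldsymbol\lambda).\tag{1}$$
The signal can then be estimated by the linear program
$$\hat{\boldsymbol x}\in\operatorname*{argmin}_{\boldsymbol x\in\mathcal K}\sum_i|x_i|,\qquad\mathcal K=\{\boldsymbol x:\ y_\mu(\boldsymbol\Phi\boldsymbol x+\boldsymbol\lambda)_\mu\ge0\text{ for all }\mu\}.\tag{2}$$

Xu and Kabashima [3] compared constant and Gaussian thresholds for (2). Solving replica equations numerically for Bernoulli–Gaussian signals, they found that the constant gives the smaller mean squared error (MSE) after tuning. They also proposed a learning rule that steers the frequency of positive outputs toward a value near $0.8$.

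This raises the question of whether the constant is the best of *all* strategies. There is reason for doubt. Small thresholds are informative about the direction of the signal and larger ones about its norm, so a mixture might do better than a single compromise value.

To our knowledge, this question has not been addressed. Guarantees for Gaussian or uniform thresholds [2, 4, 5] and lower bounds [6] hold up to constant or logarithmic factors, and cannot rank designs that differ by a constant factor. Threshold distributions have been optimized for estimating a scalar mean [7]. Thresholds computed from $\boldsymbol\Phi$ can give exponentially small errors [8], but they require intermediate reconstructions during acquisition.

We show that, for Gaussian $\boldsymbol\Phi$ and in the sparse limit, the best constant is optimal for (2) among all causal rules that do not look at the matrix. We first derive the limit of (2) by Gaussian comparison [9, 10], as has been done for maximum $l_1$-margin classifiers [11, 12]. The main new step is an inequality between three Gaussian integrals, Proposition 2. Its proof uses variation diminishing [13], a principle closely related to the Chebyshev-system methods of classical experimental design [14].

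Section 2 specifies the model. Section 3 gives the limiting equations and compares threshold distributions. Section 4 treats adaptive rules, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Problem set up

Let $\boldsymbol x^0$ have support $S$ of size $K\to\infty$. We use the normalizations
$$\langle\boldsymbol x,\boldsymbol x'\rangle=K^{-1}\sum_ix_ix_i',\qquad\|\boldsymbol x\|^2=\langle\boldsymbol x,\boldsymbol x\rangle,\qquad|\boldsymbol x|_1=K^{-1}\sum_i|x_i|.$$
We assume that $\|\boldsymbol x^0\|=1$, and that the empirical law of the nonzero entries converges weakly to that of a variable $X_0$ with $EX_0^2=1$ and $\Pr(X_0=0)=0$. The entries of $\boldsymbol\Phi$ are independent $\mathcal N(0,1/K)$, so that $\boldsymbol g=\boldsymbol\Phi\boldsymbol x^0$ is standard Gaussian. The model of [3] takes this form after conditioning on the signal and rescaling. We put $\mathrm{MSE}=\|\hat{\boldsymbol x}-\boldsymbol x^0\|^2$, where $\hat{\boldsymbol x}$ is any solution of (2).

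A threshold rule is *matrix-blind* if $\lambda_\mu$ is a function of $g_1,\dots,g_{\mu-1}$ and of a random seed independent of $\boldsymbol\Phi$. The function may depend on $\boldsymbol x^0$. This includes independent thresholds and the learning rule of [3]. Changing the sign of a row together with its threshold leaves $\mathcal K$ unchanged, so we take $\lambda_\mu\ge0$ throughout.

Except in Theorem 4, we work in the *sparse limit*
$$K/N\to0,\qquad\frac{M}{2K\ln(N/K)}\to\alpha\in(0,\infty).\tag{3}$$
Note that this rate $\alpha$ is not the ratio $M/N$ used in [3].

We write $\varphi$ for the standard normal density, $H(\lambda)=\int_\lambda^\infty\varphi$, and $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. "With high probability" means with probability tending to one.

## 3. Analysis

### 3.1. Method

Decompose a candidate as $\boldsymbol x=m\boldsymbol x^0+\boldsymbol x_\perp$ with $\boldsymbol x_\perp\perp\boldsymbol x^0$, and put
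$$s=\|\boldsymbol x_\perp\|,\qquad q=m^2+s^2,\qquad a=1-m.$$
For independent standard normal $U,Z$, the true and candidate inputs to one quantizer are distributed as
$$w=U+\lambda,\qquad t=mU+sZ+\lambda=mw+a\lambda+sZ.$$
With $I=\mathbf 1\{wt<0\}$, define
$$P_\lambda=EI,\qquad R_\lambda=\varphi(\lambda)E|a\lambda+sZ|,\qquad D_\lambda=E[t^2I].\tag{4}$$
These functions of $(m,s)$ tend to zero as $\lambda\to\infty$, and we set them to zero at $\lambda=\infty$. A subscript $\nu$ denotes the average over $\lambda\sim\nu$.

Gaussian integration by parts gives $E[UtI]=mP-R$ and $E[ZtI]=sP$. With $C_\lambda=E[tI]$, it follows that
$$\partial_mD=2(mP-R),\qquad\partial_sD=2sP,\qquad\lambda C=D+mR-qP.\tag{5}$$
For $m>0$, conditioning on $\zeta=a\lambda+sZ$ gives
$$E[|t|^jI]=\frac1mE\Big[|\zeta|^{j+1}\int_0^1(1-p)^j\varphi(\lambda+p\zeta/m)\,dp\Big].$$
Hence, at $(m,s)=(1-\varepsilon u,\varepsilon v)$ with $u,v$ fixed and $\varepsilon\to0$, we have uniformly in $\lambda$
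$$D_\lambda=\tfrac13\varepsilon^3\varphi(\lambda)E|u\lambda+vZ|^3+o(\varepsilon^3),\qquad E[t^4I]=O(\varepsilon^5).\tag{6}$$

To connect these quantities with (2), we use Gordon's inequality [9] in the form of [10, Theorem II.1(i)]. For compact index sets, continuous $f$, and independent standard Gaussian $\boldsymbol G,\boldsymbol z,\boldsymbol h$,
$$\Pr\Big(\min_{\boldsymbol x}\max_{\boldsymbol p}\,[\boldsymbol p^{\rm T}\boldsymbol G\boldsymbol x+f]<c\Big)\le2\Pr\Big(\min_{\boldsymbol x}\max_{\boldsymbol p}\,[\|\boldsymbol x\|_2\boldsymbol z^{\rm T}\boldsymbol p+\|\boldsymbol p\|_2\boldsymbol h^{\rm T}\boldsymbol x+f]\le c\Big).$$
For a matrix-blind rule, the restriction of $\boldsymbol\Phi$ to $(\boldsymbol x^0)^\perp$ is independent of $(\boldsymbol g,\boldsymbol\lambda)$. Condition on the latter, let $\boldsymbol p$ range over nonnegative Euclidean unit vectors, and define
$$\mathcal A(\boldsymbol x)=\max_{\boldsymbol p}\boldsymbol p^{\rm T}\boldsymbol e-\sqrt K\langle\boldsymbol h,\boldsymbol x_\perp\rangle,\qquad e_\mu=-y_\mu(mg_\mu+sz_\mu+\lambda_\mu).$$
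Then, for compact $\mathcal S$,
$$\Pr(\mathcal S\cap\mathcal K\ne\emptyset)\le2\Pr(\min_{\mathcal S}\mathcal A\le0),\tag{7}$$
$$\Pr(\mathcal S\cap\mathcal K=\emptyset)\le2\Pr(\min_{\mathcal S}\mathcal A\ge0)\quad\text{if }\mathcal S\text{ is also convex}.\tag{8}$$
For (7), apply the inequality to $-\sum_\mu p_\mu y_\mu(\boldsymbol\Phi\boldsymbol x+\boldsymbol\lambda)_\mu$. The extra index $m$ is accommodated by appending a coordinate $\varepsilon m$ to $\boldsymbol x_\perp$ and letting $\varepsilon\to0$. For (8), disjointness and the minimax theorem give one $\boldsymbol p$ that makes this sum positive throughout $\mathcal S$. Apply the inequality with the two indices exchanged, and use $\max\min\le\min\max$.

### 3.2. Resulting equations

For a square-integrable variable $X$, put $m=E[XX_0]$ and $s^2=EX^2-m^2$, and define
$$\mathcal F(X)=E|X|+\sqrt{\alpha D_\nu(m,s)}.$$

**Theorem 1.** *Let $\nu$ be a law on $[0,\infty]$ with $\nu((0,\infty))>0$. Then $\mathcal F$ has a unique minimizer $X^*$. It is characterized by the existence of $\omega,\theta>0$ such that*
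$$X^*=\omega\,\eta(X_0;\theta),\qquad\omega=\frac{R_\nu}{P_\nu},\qquad\alpha\theta^2=\frac{D_\nu}{R_\nu^2},\tag{9}$$
*where the right-hand sides are evaluated at the $(m,s)$ of $X^*$.*

*Suppose that (3) holds, the rule is matrix-blind, and the empirical law of the thresholds converges weakly in probability to $\nu$. Then, in probability,*
$$\|\hat{\boldsymbol x}-\omega\,\eta(\boldsymbol x^0;\theta)\|\to0,\qquad\mathrm{MSE}\to\mathcal E(\alpha,\nu):=E(X^*-X_0)^2.$$

The proof is in Appendix A. If $X_0$ is unbounded, as in [3], then $X^*\ne0$ by (9). Zero thresholds give $\hat{\boldsymbol x}=0$, so we set $\mathcal E(\alpha,\delta_0)=1$.

### 3.3. Comparison of threshold distributions

The thresholds enter (9) only through $R/P$ and $R^2/D$. A constant can match the first ratio and improve the second.

**Proposition 2.** *Let $m>0$ and $s\ge0$, and let $\nu$ be a law on $[0,\infty)$ with $P_\nu>0$ and $\omega:=R_\nu/P_\nu>q/m$. Then $m<1$, the equation $R_\lambda=\omega P_\lambda$ has a smallest positive root $\tau$, and*
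$$R_\tau^2/D_\tau\ge R_\nu^2/D_\nu.\tag{10}$$
*The inequality is strict if $\nu$ is not a point mass.*

This is proved in Appendix B. It yields our main result.

**Theorem 3.** *In the sparse limit (3), let $\nu$ be a law on $[0,\infty)$ that is not a point mass, and suppose that $X^*\ne0$. Then some constant threshold $\tau>0$ gives the same limiting reconstruction $X^*$ at a strictly smaller rate $\alpha'<\alpha$.*

*Proof.* Since $E[X_0\eta]=E\eta^2+\theta E|\eta|$, equation (9) gives $\omega m>q>0$. Take $\tau$ from Proposition 2 and put $\alpha'=D_\tau/(\theta R_\tau)^2<\alpha$. The same pair $(\omega,\theta)$ solves (9) for $(\alpha',\delta_\tau)$. ∎

The comparison is thus not specific to the MSE, since the two estimates themselves are asymptotically equal.

At a fixed density, which is the setting of [3], we obtain the comparison to leading order at high rates.

**Theorem 4.** *Let $K/N\to\rho\in(0,1]$ and $M/N\to\infty$. Let the thresholds be drawn independently of each other and of $\boldsymbol\Phi$ from a fixed law $\nu\ne\delta_0$ on $[0,\infty)$. Then $(M/K)^2\,\mathrm{MSE}$ converges in probability to a constant $\Gamma(\nu)\in(0,\infty)$. If $\nu$ is not a point mass, then $\Gamma(\delta_\tau)<\Gamma(\nu)$ for some $\tau>0$.*

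The proof is in Appendix D.

## 4. Learning algorithms for threshold

Let $\mathcal E_*(\alpha)=\inf_{\tau\ge0}\mathcal E(\alpha,\delta_\tau)$ be the envelope of the constant strategies. The learning rule of [3] was designed to approach such an envelope. In the sparse limit, no rule of its kind can pass below it, whether or not its thresholds converge.

**Theorem 5.** *Under (3), every matrix-blind rule satisfies*
$$\Pr\big(\mathrm{MSE}<\mathcal E_*(\alpha)-\varepsilon\big)\to0\quad\text{for every }\varepsilon>0.$$
*If $X_0$ has no atoms and $\nu$ is as in Theorem 3, then $\mathcal E_*(\alpha)<\mathcal E(\alpha,\nu)$.*

The proof is in Appendix C. It follows that the design problem reduces to the choice of one number, or equivalently of the frequency $\Pr(y=+1)=H(-\tau)$. For the signals and rates examined in [3], the best frequency lay between $0.75$ and $0.85$. The next example shows that this range is not universal, and that random thresholds can be costly.

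**Corollary 6.** *Let $|X_0|=1$, and let $\alpha\to\infty$ after the limit (3). Then*
$$\alpha\sqrt{\mathcal E_*(\alpha)}\to\frac4{9\sqrt3\,\varphi(\sqrt3)}.$$
*Constants attaining this limit tend to $\sqrt3$, so that $\Pr(y=+1)\to H(-\sqrt3)\approx0.958$. Optimally tuned centered Gaussian thresholds have a root MSE larger by the factor $4\sqrt{2\pi}\,e^{-3/2}\approx2.24$, about 7 dB.*

*Proof.* By (9), $X^*=(1-u/\alpha)X_0$ for some $u$. Let $\nu$ vary with $\alpha$, and pass to a subsequence along which $\int\lambda^3\varphi\,d\nu\to\gamma$. By (6), the convex functions
$$u\mapsto\alpha\{\mathcal F((1-u/\alpha)X_0)-1\}$$
converge to $-u+\sqrt{\gamma|u|^3/3}$. Their minimizers therefore tend to $4/(3\gamma)$, read as $\infty$ when $\gamma=0$.

The function $\lambda^3\varphi(\lambda)$ has its unique maximum at $\sqrt3$. Gaussian thresholds of variance $\sigma^2$ give $\gamma=2\sigma^3/[\pi(1+\sigma^2)^2]$, whose maximum is $3\sqrt3/(8\pi)$. The stated factor is the ratio of the two maxima. ∎

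## 5. Conclusion

For Gaussian measurements and $l_1$ reconstruction in the sparse limit, the advantage of the constant threshold observed in [3] extends to every threshold distribution. Matrix-blind feedback cannot improve on the best constant either.

That constant depends on the norm and the amplitudes of the signal, so randomization and learning remain useful when these are unknown. Our results do not cover other decoders or non-Gaussian matrices. We have also not settled the case in which both $K/N$ and $M/N$ have finite positive limits.

## Appendix A. Proof of Theorem 1

### A.1. The variational problem

Realize $X\mapsto t-\lambda$ as a linear isometry into centered Gaussian variables that sends $X_0$ to $U$. Then $\sqrt{D_\nu}$ is the $L^2$ norm of $(-t\operatorname{sign}w)_+$, with $\lambda\sim\nu$. Hence $\mathcal F$ is convex and continuous on $L^2$.

Its sublevel sets are bounded. Otherwise some sequence would have $q\to\infty$ with $\mathcal F$ bounded. Then $X/\sqrt q\to0$ in $L^1$, hence weakly in $L^2$, so $m/\sqrt q\to0$. This gives $D_\nu/q\to\nu([0,\infty))/2>0$, a contradiction. A minimizer therefore exists.

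By (6), with a constant $c$ independent of $\nu$,
$$\mathcal F((1-\varepsilon)X_0)\le(1-\varepsilon)E|X_0|+c\sqrt\alpha\,\varepsilon^{3/2}\tag{A1}$$
for small $\varepsilon$. Thus $X_0$ is not a minimizer. At every other point, $P_\nu$, $R_\nu$ and $D_\nu$ are positive.

For two minimizers, equality in Minkowski's inequality makes the variables $(-t_i\operatorname{sign}w)_+$ proportional. So for some $\lambda\in(0,\infty)$ and $c>0$, we have $t_1=ct_2$ with positive probability. As $t_1-ct_2$ is Gaussian with mean $(1-c)\lambda$, it vanishes identically and $c=1$. This proves uniqueness.

By (5), the gradient of $\sqrt{\alpha D_\nu}$ is $\sqrt{\alpha/D_\nu}\,(P_\nu X-R_\nu X_0)$. The necessary and sufficient condition $0\in\partial\mathcal F$ is therefore (9). In particular, $X^*$ remains the unique minimizer on any enlarged probability space. Write $\mathcal F_*$ and $D_*$ for the values of $\mathcal F$ and $D_\nu$ at $X^*$.

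### A.2. Convergence of the reconstruction

Call a deterministic sequence $(\boldsymbol g,\boldsymbol\lambda)$ *$\nu$-regular* if its empirical law tends to $\mathcal N(0,1)\otimes\nu$ and $M^{-1}\sum g_\mu^2\to1$. For a matrix-blind rule and bounded continuous $f$,
$$M^{-1}\sum_\mu\{f(g_\mu,\lambda_\mu)-E_Uf(U,\lambda_\mu)\}\to0\tag{A2}$$
in probability, because the summands are bounded martingale differences. It therefore suffices to argue conditionally along $\nu$-regular sequences.

We have $(e_\mu)_+\le|ag_\mu|+s|z_\mu|$, and $(e_\mu)_+$ is continuous in $(g_\mu,z_\mu,\lambda_\mu)$ off $\{g_\mu+\lambda_\mu=0\}$. The law of large numbers gives $M^{-1}\|\boldsymbol e_+\|_2^2\to D_\nu$. The maximum in $\mathcal A$ is at most $\|\boldsymbol e_+\|_2$, with equality when $\boldsymbol e_+\ne0$. After division by $\sqrt M$, both are Lipschitz in $(m,s)$ with constant $O_P(1)$. Thus, with $L=\sqrt{2\ln(N/K)}$,
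$$\sqrt{\alpha/M}\,\mathcal A(\boldsymbol x)=\sqrt{\alpha D_\nu(m,s)}-(1+o(1))\frac{\langle\boldsymbol h,\boldsymbol x_\perp\rangle}L+o_P(1)\tag{A3}$$
uniformly for bounded $\|\boldsymbol x\|$. Put $\boldsymbol x^*=\omega\eta(\boldsymbol x^0;\theta)$, and fix $\delta,\varepsilon>0$.

*Step 1: a feasible point near $\boldsymbol x^*$.* Let $k=\lceil L\rceil$. For each $c\in(0,1)$, the number of $i\notin S$ with $|h_i|>cL$ is binomial with mean much larger than $kK$. So the $kK$ largest of these $|h_i|$ all exceed $(1-o_P(1))L$. Put $\xi_i=\operatorname{sign}(h_i)/k$ on these coordinates and $\xi_i=0$ elsewhere. Then
$$|\boldsymbol\xi|_1=1,\qquad\|\boldsymbol\xi\|\to0,\qquad\langle\boldsymbol h,\boldsymbol\xi\rangle\ge(1-o_P(1))L.$$
By (A3), $\mathcal A$ is negative at $\boldsymbol x^*+(\sqrt{\alpha D_*}+\varepsilon)\boldsymbol\xi$ with high probability. By (8), $\mathcal K$ then meets
$$\{|\boldsymbol x|_1\le\mathcal F_*+2\varepsilon,\ \|\boldsymbol x-\boldsymbol x^*\|\le\delta/2\}$$
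with high probability.

*Step 2: a deterministic gap.* There is $c_\delta>0$ such that, for large $K$,
$$|\boldsymbol x_S|_1+\sqrt{\alpha D_\nu(m,s)}\ge\mathcal F_*+c_\delta\quad\text{whenever }\|\boldsymbol x-\boldsymbol x^*\|=\delta.\tag{A4}$$
Otherwise, take a subsequence on which the left side has a limit at most $\mathcal F_*$, the pair $(m,s)$ converges, and the empirical law of $(x_i^0,x_i)_{i\in S}$ tends to that of some $(X_0,X)$.

The second moments of $\boldsymbol x$ are bounded, and the entries of $\boldsymbol x^0$ are uniformly square-integrable. Hence $|\boldsymbol x_S|_1$, $m$ and $\langle\boldsymbol x,\boldsymbol x^*\rangle$ tend to $E|X|$, $E[XX_0]$ and $E[XX^*]$, while $\lim s\ge s(X)$. Since $D_\nu$ strictly increases in $s$, uniqueness forces $X=X^*$ and $\lim s=s(X^*)$. Then $\|\boldsymbol x-\boldsymbol x^*\|\to0$, a contradiction.

*Step 3: exclusion of distant solutions.* We have $E\|\boldsymbol h_S\|^2=1$ and $E\|\eta(\boldsymbol h_{S^c};L)\|^2\le(N/K)e^{-L^2/2}=1$. Therefore
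$$\langle\boldsymbol h,\boldsymbol x_\perp\rangle\le L|\boldsymbol x_{S^c}|_1+O_P(1)\|\boldsymbol x\|.$$
Take $2\varepsilon<c_\delta$. By (A3) and (A4), with high probability $\mathcal A$ is positive on
$$\{|\boldsymbol x|_1\le\mathcal F_*+2\varepsilon,\ \|\boldsymbol x-\boldsymbol x^*\|=\delta\}.$$
By (7), this set misses $\mathcal K$ with high probability. If $\|\hat{\boldsymbol x}-\boldsymbol x^*\|\ge\delta$, the segment from $\hat{\boldsymbol x}$ to the feasible point of Step 1 would meet it inside $\mathcal K$. This proves the theorem. ∎

*The degenerate case.* If $\nu((0,\infty))=0$, then $D_\nu(0,0)=0$. Step 1 uses only the upper bound in (A3), and with $\boldsymbol x^*=0$ it gives $|\hat{\boldsymbol x}|_1\to0$. Pairing $\boldsymbol x^0-\hat{\boldsymbol x}$ with bounded truncations of $\boldsymbol x^0$ then gives $\mathrm{MSE}\ge1-o_P(1)$.

## Appendix B. Proof of Proposition 2

Conditioning on $w$ gives
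$$C_\lambda=\int_0^\infty\big[\varphi(u+\lambda)E(a\lambda-mu+sZ)_+-\varphi(u-\lambda)E(-a\lambda-mu+sZ)_+\big]du,$$
which is nonpositive if $a\le0$. But $\int\lambda C_\lambda\,d\nu>0$ by (5) and the hypothesis. Hence $0<m<1$, which we assume from now on.

The functions $P,R,D$ are positive and analytic in $\lambda>0$. As $\lambda\downarrow0$, the ratio $R/P$ tends to a limit at most $q/m$. For $s>0$ this follows from (5), and for $s=0$ the limit is $m=q/m$. Since $\int(R-\omega P)\,d\nu=0$ and $\omega>q/m$, the smallest positive root $\tau$ exists.

### B.1. A common representation

We use the following elementary case of variation diminishing [13].

**Lemma B1.** *Suppose that a signed measure $\sigma$ is nonpositive on an interval $J$ and nonnegative off $J$. Then, within the domain of absolute convergence, the set where $\mathcal L(p)=\int e^{pu}d\sigma(u)$ is negative is an interval.*

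*Proof.* The cases $J=\emptyset$ and $J=\mathbb R$ are trivial. Otherwise, for $p_1<p_2<p_3$, choose $c_1,c_3\ge0$, not both zero, so that the convex function $c_1e^{(p_1-p_2)u}+c_3e^{(p_3-p_2)u}-1$ is nonpositive on $J$ and nonnegative off $J$. Integrating it against $e^{p_2u}d\sigma$ gives $\mathcal L(p_2)\le c_1\mathcal L(p_1)+c_3\mathcal L(p_3)$. ∎

Recall that a function is *quasi-convex* if its sublevel sets are intervals.

**Lemma B2.** *Let $c_0,c_2\ge0$ and $c_1\in\mathbb R$. Then $(c_0+c_1P+c_2D)/R$ is quasi-convex in $\lambda>0$ in each of the following cases:*

- *(a) $q\le m$;*
- *(b) $q\le1$ and $c_0=0$;*
- *(c) $c_1\ge-c_0$.*

*Proof.* Put $\Delta^2=a^2+s^2$ and $b=1-\Delta^2/a=(m-q)/a$. The variable $T=w+a(t-w)/\Delta^2$ is $\mathcal N(\lambda,s^2/\Delta^2)$ and is independent of $t-w\sim\mathcal N(0,\Delta^2)$. With $V=a(t-w)/(\Delta^2T)$,
$$w=T(1-V),\qquad t=T(1-bV).$$
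Given $Y=|T|\Delta/a$, the variable $V$ has the even density $Y\varphi(Yv)$. Let $k(v)=E[Y\varphi(Yv)]$. Folding the event $wt<0$ onto $v>0$ gives the multiplicity
$$n(v)=\begin{cases}\mathbf 1\{1<v<1/b\},&b\ge0\quad(1/0=\infty),\\ \mathbf 1\{v>1\}+\mathbf 1\{v>1/|b|\},&b<0.\end{cases}$$
We obtain
$$1=2\int_0^\infty k,\qquad P=\int_0^\infty nk,\qquad R=(1-b)k(1),\qquad D=aR+\frac{a^2}{\Delta^2}\int_0^\infty n\,(b^2-v^{-2})\,k.$$
The formula for $R$ follows by completing a square. For $D$, write $Y^3\varphi(Yv)=-v^{-1}\partial_v[Y\varphi(Yv)]$ and integrate by parts, using $\partial_v[(1-bv)^2/v]=b^2-v^{-2}$.

Thus, for any real $\kappa$, we have $c_0+c_1P+c_2D-\kappa R=\int k\,d\sigma$. Here $\sigma$ consists of an atom at $v=1$ and the bounded density
$$2c_0+n(v)\big[c_1+c_2(a/\Delta)^2(b^2-v^{-2})\big].$$
The bracket is nondecreasing in $v$. We claim that the density is negative at most on an interval with left endpoint $1$.

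- In (a) we have $b\ge0$, and the claim is immediate.
- In (b) we may assume $-1\le b<0$. The density vanishes below $1$ and has the sign of the bracket above $1$.
- In (c) we may assume $b<0$. The density is nonnegative below $\min(1,1/|b|)$ and above $1/|b|$, and is nondecreasing between these points.

Whatever the sign of the atom, Lemma B1 applies in the variables $u=-v^2/2$ and $p=y^2$. So the negative set of $f(y)=\int y\varphi(yv)\,d\sigma(v)$ is an interval. If $s=0$, then $Y=\lambda$ and we are done.

If $s>0$, the density of $Y$ is proportional to $e^{-cy^2}\cosh(c'\lambda y)$, with $c,c'>0$ independent of $\lambda$. Hence $Ef(Y)$ has the sign of
$$\sum_{j\ge0}\frac{(c'\lambda)^{2j}}{(2j)!}\int_0^\infty y^{2j}f(y)e^{-cy^2}dy.$$
By Lemma B1 with $u=\ln y^2$, the negative coefficients have consecutive indices. By Lemma B1 with $u=j$, the set of $\lambda$ where the sum is negative is an interval. ∎

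In particular, $\{\lambda>0:R\ge\omega P\}$ is an interval, by (c).

### B.2. The case $q\le m$

First suppose only that $q\le1$. Then $z=P/R\le2H(\lambda)/(a\lambda\varphi(\lambda))$, which tends to zero as $\lambda\to\infty$. Being positive, quasi-convex and analytic, $z$ is strictly decreasing. The root $\tau$ is therefore unique, and we may use $z$ as the variable.

A function that remains quasi-convex after adding any linear function is convex, as one sees by subtracting a chord. By Lemma B2(b), $D/R$ is convex in $z$. Under the probability measure $R\,d\nu/R_\nu$, the mean of $z$ is $1/\omega=z(\tau)$. Jensen's inequality gives
$$D_\tau/R_\tau\le D_\nu/R_\nu\qquad(q\le1).\tag{B1}$$

If $q\le m$, Lemma B2(a) shows that $1/R$ is also convex in $z$. It is strictly convex, since an affine piece would give $1=c_1P+c_2R$ for all $\lambda>0$ by analyticity, whereas $P,R\to0$. Jensen's inequality now gives
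$$1/R_\tau\le\nu(\{R>0\})/R_\nu.$$
So $R_\tau\ge R_\nu$, strictly unless $\nu$ is a point mass. Together with (B1), this proves the proposition for $q\le m$.

### B.3. Two monotonicity properties

When $q>m$, Lemma B2 no longer gives convexity of $1/R$, and we need two further facts. In this case $s>0$.

**Lemma B3.** *Fix $\lambda>0$ and $r=m/\sqrt q\in(0,1)$. As $\sqrt q$ decreases within $[r,1/r)$, the ratio $R/(\sqrt q\,P)$ strictly increases.*

*Proof.* The quantity $R/\sqrt q=\varphi(\lambda)E|\lambda(q^{-1/2}-r)+\sqrt{1-r^2}\,Z|$ strictly increases. Put $\tilde V=rU+\sqrt{1-r^2}\,Z$. Then $P$ is the error probability of predicting $\operatorname{sign}w$ by $\operatorname{sign}(\tilde V+\lambda/\sqrt q)$. Given $\tilde V$, the variable $w$ is Gaussian with mean $r\tilde V+\lambda$. So $P$ decreases as $\lambda/\sqrt q$ increases to $\lambda/r$. ∎

**Lemma B4.** *Let $q>m$. Put $Q=1-P$ if $q\le1$, and $Q=1$ if $q>1$. Then $\partial_\lambda[R^2/(DQ)]<0$ at every $\lambda>0$ where $mR\ge qP$.*

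*Proof.* Let $\psi=\varphi/H$. We use the inequality $0<\psi'=\psi(\psi-\lambda)<1$ [15], and the values $\psi(3/4)<1.33$ and $\varphi(3/4)>0.30$. Put $\chi=a\lambda/s$ and $A(\chi)=E|Z+\chi|$. Then
$$R=s\varphi(\lambda)A,\qquad A'=\Pr(|Z|<\chi),\qquad A=\chi A'+2\varphi(\chi).$$

*Step 1: the hypothesis forces $\lambda>3/4$.* By Lemma B3, it suffices to show that $P>R$ when $q=m$ and $\lambda\le3/4$. Fix $\lambda$ and parametrize the curve $q=m$ by $\chi\in(0,\infty)$. On it,
$$r^2=m=\frac{\lambda^2}{\lambda^2+\chi^2},\qquad s=\frac{\lambda\chi}{\lambda^2+\chi^2}.$$
The prediction threshold in Lemma B3 is optimal here, so only the change of correlation contributes to $dP$. The derivative of a bivariate normal distribution function with respect to its correlation is its density [16]. Hence
$$dP=-\frac{2\varphi(\lambda)\varphi(\chi)}{\sqrt{1-r^2}}\,dr=\frac{2\lambda\varphi(\lambda)\varphi(\chi)}{\lambda^2+\chi^2}\,d\chi,$$
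and therefore
$$\frac d{d\chi}\,\frac{P-R}{\lambda\varphi(\lambda)}=\frac{2\chi\,[2\chi\varphi(\chi)-\lambda^2A']}{(\lambda^2+\chi^2)^2}.$$
The ratio $A'/(2\chi\varphi(\chi))=\int_0^1e^{\chi^2(1-p^2)/2}dp$ increases from $1$ to $\infty$. Thus $P-R$ first increases and then decreases. Its limits at the two ends are $0$ and $H(\lambda)(1-\lambda\psi(\lambda))>0$, so it is positive.

*Step 2: a bound on the derivative.* Differentiating in the representation $t=mw+a\lambda+sZ$, with $w\sim\mathcal N(\lambda,1)$, gives
$$\partial_\lambda D=-\lambda D+E[wt^2I]+2aC.$$
On $w<0$, the weight $E[t_+^2\mid w]$ decreases with $|w|$, and $E[|w|\mid w<0]=\psi-\lambda$. Chebyshev's association inequality gives $E[wt^2I]\ge-(\psi-\lambda)D$. Also $\lambda C\ge D$ by (5) and the hypothesis. Since $\lambda\,\partial_\lambda\ln R=-\lambda^2+\chi A'/A$, we obtain
$$\lambda\,\partial_\lambda\ln(R^2/D)\le\lambda\psi-2\lambda^2+2(\chi A'/A-a).\tag{B2}$$
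Moreover $A''=2\varphi\le A(0)$, so $A\le A(0)e^{\chi^2/2}$ and
$$\chi A'/A=1-2\varphi(\chi)/A\le1-e^{-\chi^2}.\tag{B3}$$

*Step 3: $q>1$.* Now $s^2>1-m^2\ge a$, so $\chi^2\le a\lambda^2$. By (B3),
$$\chi A'/A-a\le\min(1,a\lambda^2)-a\le(1-\lambda^{-2})_+.$$
It remains to check that $\lambda(\psi-\lambda)<\lambda^2-2(1-\lambda^{-2})_+$. For $\lambda>3/4$ we have $\psi-\lambda<0.58$, which settles $\lambda\le1$. For $1\le\lambda^2\le2$, the left side is below $0.58\sqrt2<2\sqrt2-2$, which is a lower bound for the right side. For $\lambda^2\ge2$, the left side is below $1$ and the right side is at least $1$.

*Step 4: $m<q\le1$.* From $s^2\ge am$ we get $m\le\lambda^2/(\lambda^2+\chi^2)$. With $p=\chi^2/2$, the Cauchy–Schwarz inequality gives
$$\frac1{\lambda^2+\chi^2}\le\frac{e^{-2p}}{\lambda^2}+\frac{(1-e^{-p})^2}{\chi^2}.$$
Combining these with (B3),
$$2(\chi A'/A-a)\le2(m-e^{-2p})\le\lambda^2(1-e^{-p})^2/p.$$
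Comparing a square with its inscribed disc gives $A'^2\ge1-e^{-p}$. Also $1-e^{-p}\le2p/(2+p)$. Therefore
$$(1-e^{-p})^2/p\le A'\sqrt{8p/(2+p)^3}\le A'\sqrt{8/27}<0.55A'.$$

Next, differentiate $P=\frac12(1-E[\operatorname{sign}w\operatorname{sign}t])$ in $\lambda$. The boundary $w=0$ contributes $-\varphi(\lambda)A'$. The boundary $t=0$ contributes a nonpositive term, because $E[w\mid t=0]=\lambda(1-m/q)\ge0$. Hence $\partial_\lambda\ln(1-P)\ge\varphi(\lambda)A'$, and (B2) yields
$$\partial_\lambda\ln\frac{R^2}{DQ}\le\psi-2\lambda+A'\,(0.55\lambda-\varphi(\lambda))\le\max\{\psi-2\lambda,\ \psi-1.45\lambda-\varphi(\lambda)\}.$$
Both entries are negative at $\lambda=3/4$. Both decrease, since $\psi'<1$ and $|\varphi'|<1/4$. ∎

### B.4. The case $q>m$

By Lemma B4, $R^2/(DQ)$ decreases on the interval $\{R\ge\omega P\}$, whose left endpoint is $\tau$. If $\nu$ is a point mass, (10) follows from this when $q>1$, and from uniqueness of the root when $q\le1$. Assume now that $\nu$ is not a point mass.

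Put $d=D_\nu/Q_\nu$ and $\kappa=2D_\nu/R_\nu$, and define
$$f_0=D+dQ-\kappa R,\qquad f_1=\omega P-R,\qquad f_c=(1-c)f_0+cf_1\quad(0\le c\le1).$$
Each $f_c$ has $\nu$-mean zero, and $f_c/R$ is quasi-convex by Lemma B2(c). So $J_c=\{\lambda>0:f_c<0\}$ is an open interval.

It is nonempty. Otherwise $f_c\ge0$ would vanish at two support points of $\nu$, hence between them by quasi-convexity, and hence everywhere by analyticity. But $f_c(\infty)=(1-c)d>0$ for $c<1$, and $f_1(0)>0$.

We now use the connectedness argument familiar from proofs of Sion's minimax theorem [17]. If $J_0$ and $J_1$ were disjoint, each interval $J_c\subset J_0\cup J_1$ would meet exactly one of them. The sets $\{c:J_c\cap J_i\ne\emptyset\}$, $i=0,1$, would then split $[0,1]$ into two nonempty open sets. Hence there is $\lambda_1\in J_0\cap J_1$.

At $\lambda_1$ we have $2\sqrt{dDQ}\le D+dQ<\kappa R$. Therefore
$$\frac{R_\tau^2}{D_\tau Q_\tau}\ge\frac{R_{\lambda_1}^2}{D_{\lambda_1}Q_{\lambda_1}}>\frac{4d}{\kappa^2}=\frac{R_\nu^2}{D_\nu Q_\nu}.$$
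If $Q_\tau\ge Q_\nu$, this gives (10) strictly. Otherwise $q\le1$ and $P_\tau>P_\nu$. Then $R_\tau>R_\nu$, and (B1) gives (10) strictly. ∎

## Appendix C. Proof of Theorem 5

We first show that additional measurements can be used without increasing the error.

**Lemma C1.** *Suppose that $X=\omega\eta(X_0;\theta)\ne0$ solves (9) at a rate $\alpha'<\alpha$ for the constant $\tau$, the smallest positive root of $R=\omega P$. Then $\mathcal E_*(\alpha)\le E(X-X_0)^2$. The inequality is strict if $X_0$ has no atoms.*

*Proof.* We move $(\omega,\theta)$ along a path with two legs, stopping if $X$ reaches $X_0$. First move $\omega$ monotonically to the least-squares value $E[X_0\eta]/E\eta^2$, at which $q=m$. The error strictly decreases on this leg.

Then decrease $\theta$ to zero, keeping $\omega$ at its least-squares value. The error is now $1-r^2$. With $n_j=E[(|X_0|-\theta)^j;\,|X_0|>\theta]$,
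$$r=\frac{n_2+\theta n_1}{\sqrt{n_2}},\qquad\frac{dr}{d\theta}=\frac{\theta(n_1^2-n_0n_2)}{n_2^{3/2}}\le0\quad\text{a.e.}$$
The inequality is strict if $X_0$ has no atoms. So the error is nonincreasing along the path, strictly decreasing in the atomless case, and $X\to X_0$.

We claim that the smallest positive root $\tau$ exists and varies continuously before the endpoint. Throughout the path, $\omega>q/m$. Where $q\le1$, the claim follows from the strict monotonicity of $P/R$ in B.2.

Points with $q\ge1$ occur only on the first leg, with $\omega$ decreasing and $s>0$. There $R_\lambda/(\omega P_\lambda)$ strictly increases for each $\lambda>0$, by Lemma B3. So the root persists and does not exceed its initial value. It is lower semicontinuous because $R_0<\omega P_0$, which gives continuity at the start. After the start, the analytic function $R-\omega P$ is somewhere positive, and its nonnegative set is an interval. It therefore changes sign at $\tau$, which gives continuity there too.

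Each point of the path solves (9) for $\delta_\tau$ at the rate $D_\tau/(\theta R_\tau)^2$. This rate is continuous and starts at $\alpha'$. It tends to infinity, because (A1) keeps $E|X^*|$ away from $E|X_0|$ at bounded rates. It therefore takes the value $\alpha$. ∎

The second assertion of Theorem 5 follows from Theorem 3 and Lemma C1.

Suppose that the first assertion fails. By (A2) and compactness of the laws on $[0,\infty]$, we can choose a subsequence of realizations of $(\boldsymbol g,\boldsymbol\lambda)$ that is $\nu$-regular for some $\nu$, and along which the conditional probability of $\mathrm{MSE}<\mathcal E_*(\alpha)-\varepsilon$ stays bounded away from zero.

If $\nu((0,\infty))=0$ or $X^*=0$, Appendix A gives $\mathrm{MSE}\ge1-o_P(1)$, while $\mathcal E_*\le1$. Otherwise, condition $\nu$ on $[0,\infty)$ and multiply $\alpha$ by the mass of that set, which leaves $\mathcal F$ unchanged. By Proposition 2, the constant $\tau$ produces $X^*$ at a rate at most $\alpha$. With Lemma C1, the limiting MSE is at least $\mathcal E_*(\alpha)$. Both cases give a contradiction. ∎

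## Appendix D. Proof of Theorem 4

### D.1. The limiting problem

Put $\varepsilon=K/M$ and $\boldsymbol x=\boldsymbol x^0+\varepsilon\boldsymbol\xi$, with $u=-\langle\boldsymbol\xi,\boldsymbol x^0\rangle$ and $v=\|\boldsymbol\xi_\perp\|$. Define
$$\Psi_\nu(u,v)=\tfrac13\int\varphi(\lambda)E|u\lambda+vZ|^3\,d\nu.$$
By (6), $\|\boldsymbol e_+\|_2^2/(K\varepsilon^2)$ has mean $\Psi_\nu+o(1)$ and variance $O(1/K)$. Convexity in $(u,v)$ makes the convergence of the maximum in $\mathcal A$ locally uniform. Thus, uniformly for bounded $\|\boldsymbol\xi\|$,
$$\mathcal A/(\varepsilon\sqrt K)=\mathcal C_N(\boldsymbol\xi)+o_P(1),\qquad\mathcal C_N=\sqrt{\Psi_\nu}-\langle\boldsymbol h,\boldsymbol\xi\rangle.$$
The rescaled objective is $\Lambda_N(\boldsymbol\xi)=(|\boldsymbol x|_1-|\boldsymbol x^0|_1)/\varepsilon$.

Let $(X,G)$ be the coordinates on $\mathbb R^2$ with the finite measure $[\mathrm{law}(X_0)+(\rho^{-1}-1)\delta_0]\otimes\mathcal N(0,1)$. For $W\in L^2$, put $u=-\int WX$ and $v=\|W+uX\|$. Consider minimizing
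$$\Lambda(W)=\int_{X\ne0}W\operatorname{sign}X+\int_{X=0}|W|\quad\text{subject to}\quad\mathcal C(W)=\sqrt{\Psi_\nu}-\int GW\le0.$$

The function $\Psi_\nu^{1/3}$ is the $L^3$ norm of an injective linear image of $W$, and is equivalent to $\|W\|$. So $\mathcal C$ is strictly convex and the feasible set is bounded. For large $c$, a small positive multiple of $G-cX$ is strictly feasible and has $\Lambda<0$. Hence there are a minimizer $W^*$, with value $\Lambda_*<0$, and a Lagrange multiplier $\gamma$. We have $\gamma>0$ because $\Lambda$ is unbounded below.

It follows that $\mathcal C(W^*)=0$, which forces $v^*>0$, and that $W^*$ uniquely minimizes $\Lambda+\gamma\mathcal C$. The stationarity condition is
$$0\in\partial\Lambda(W^*)+\gamma\Big[-X\,\partial_u\sqrt{\Psi_\nu}+\frac{W^*+u^*X}{v^*}\,\partial_v\sqrt{\Psi_\nu}-G\Big].\tag{D1}$$
It also certifies unique minimality on any enlarged space. Pairing (D1) with $X$ gives $\partial_u\Psi_\nu>0$, so $u^*>0$. By (D1), $W^*$ is linear in $G$, $X$ and $\operatorname{sign}X$ on $X\ne0$, and is a multiple of a soft thresholding of $G$ on $X=0$.

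We now pass to the limit in three steps.

1. For large $B$, (7) shows that with high probability no feasible $\boldsymbol\xi$ has $\|\boldsymbol\xi\|=B$. Since $\boldsymbol\xi=0$ is feasible, all feasible points then lie inside this ball.

2. For small $c>0$, put $\xi_i=(1-c)W^*(x_i^0,h_i)$. Then $\mathcal C_N$ has a negative limit, by homogeneity, and $\Lambda_N\to(1-c)\Lambda_*$, because $X_0$ has no atom at zero. By (8), the solution of (2) has $\Lambda_N\le\Lambda_*+o_P(1)$.

3. For each $\delta>0$ there is $c_\delta>0$ such that, with high probability, $\Lambda_N+\gamma\mathcal C_N\ge\Lambda_*+c_\delta$ whenever $\|\boldsymbol\xi\|\le B$ and $\big|\|\boldsymbol\xi\|-\|W^*\|\big|\ge\delta$. Otherwise, take weak limits of $K^{-1}\sum\delta_{(x_i^0,h_i,\xi_i)}$ along violating realizations, separately on $S$ and $S^c$. By convexity, $\Lambda_N\ge\langle\operatorname{sign}\boldsymbol x_S^0,\boldsymbol\xi_S\rangle+|\boldsymbol\xi_{S^c}|_1$. These terms, $u$ and $\langle\boldsymbol h,\boldsymbol\xi\rangle$ pass to the limit, while $v$ can only drop. Since $\Psi_\nu$ strictly increases in $v$, the limit must be $W^*$ with no loss of norm, a contradiction.

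By step 3 and (7), with high probability no point of the kind considered there is feasible with $\Lambda_N\le\Lambda_*+c_\delta/2$. With steps 1 and 2, this gives $(M/K)^2\,\mathrm{MSE}\to\Gamma(\nu)=\|W^*\|^2$.

### D.2. Comparison with a constant

Work at $(u,v)=(u^*,v^*)$. Put $\chi=u\lambda/v$, $A=E|Z+\chi|$ and $F=E|Z+\chi|^3$. Then
$$\Psi_\nu=\tfrac13v^3\int\varphi(\lambda)F\,d\nu,\qquad\partial_v\Psi_\nu=2v^2\int\varphi(\lambda)A\,d\nu.$$
Euler's identity determines $\partial_u\Psi_\nu$ from these two quantities. Expanding the shifted Gaussian density gives
$$\big(A,\ F,\ 1/\varphi(\lambda)\big)=e^{-\chi^2/2}\sum_{j\ge0}\frac{\sqrt{2/\pi}\,\chi^{2j}}{(2j-1)!!}\,\big(1,\ 2j+2,\ \beta_j\big),$$
where
$$\beta_j=\pi\Big(1+\frac{v^2}{u^2}\Big)^j\frac{(2j-1)!!}{(2j)!!}.$$

The ratio $F/A$ is the mean of $2j+2$ in a power-series family, so it strictly increases with $\lambda$. The ratios $\beta_{j+1}/\beta_j$ increase, so the sequence $\beta_j$ is convex. Hence $\beta_j$ minus any affine function of $j$ is negative on a set of consecutive indices. By Lemma B1 and the chord argument of B.2, $1/(\varphi A)$ is convex in $F/A$. It is strictly convex, since an affine piece would force $1/\varphi$ to grow polynomially, by analyticity.

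Suppose that $\nu$ is not a point mass. Choose $\tau>0$ at which $F/A=\int\varphi F\,d\nu\big/\int\varphi A\,d\nu$. Jensen's inequality with weight $\varphi A\,d\nu$ gives
$$(\varphi A,\varphi F)\big|_\tau=k\int(\varphi A,\varphi F)\,d\nu\quad\text{for some }k>1.$$
So at $(u^*,v^*)$, the value and gradient of $\Psi_{\delta_\tau}$ are $k$ times those of $\Psi_\nu$. Both functions are homogeneous of degree three. Therefore $W^*/k$ satisfies $\mathcal C=0$ and (D1) for $\delta_\tau$, with the same $\gamma$. We conclude that $\Gamma(\delta_\tau)=\Gamma(\nu)/k^2<\Gamma(\nu)$. ∎
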